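\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prop}[1]{\medskip\noindent\textbf{#1}}

\title{Limits of Global Stability for Error-Feedback Learning\\ in Multilayer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online learning corrects a model from its prediction error while data keep arriving. For linear models, persistent excitation makes this process globally convergent, and neural adaptive control has long sought the same guarantee for multilayer networks. This paper shows that, for the activations in common use, no error-feedback law of finite order provides it. The laws considered have an arbitrary predictor, gains and filters, and a feedback signal that is odd in the error. They include backpropagation with damping or momentum and recursive least squares. For every analytic law and every transcendental analytic activation, such as $\tanh$, almost every target whose error changes sign admits a noise-free, persistently exciting stream that halts learning at a wrong model. Two inputs and two hidden neurons suffice. For locally exponentially stable linear feedback, the failure occurs on an open set of initial states. A similar obstruction holds for ReLU. For rational activations, in contrast, we construct a globally exponentially convergent law at every depth. Among meromorphic activations, global convergence is therefore possible exactly for the rational ones. We also bound the necessary order from below. For the activation $1/(1+s^2)$, this determines it within a factor of two for every architecture.
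\end{abstract}

\section{Introduction}

A model that adapts during operation does not choose its data. The environment decides which inputs occur and how long each one lasts. A stability guarantee for online learning must therefore hold for a whole class of input streams. For linearly parameterized models such a guarantee is classical: one gradient law converges exponentially, from every initial estimate, under every bounded persistently exciting stream \cite{anderson,ioannou}.

Extensions to nonlinear parameterizations rely on additional structure, such as convexity \cite{annaswamy}, monotonicity \cite{tyukin07,boffi}, factorization of the regression \cite{ortega}, or weak convexity of the loss \cite{liu}. Global convergence of backpropagation has been studied for a two-node network under special conditions \cite{kojic}. Lyapunov designs for deep networks generally give an ultimate bound that depends on a leakage gain \cite{patil}. Shen et al.\ \cite{shen} recently posed the end-to-end problem and argued that damped error feedback converges globally under monotone activations, sign-definite Jacobians and persistent excitation. Known negative results concern particular algorithms or finite complexity bounds. The squared loss of certain ReLU targets has spurious minima \cite{safran}, even for arbitrarily wide students \cite{zimmermann}. Reordering the data can mislead stochastic gradient descent \cite{shumailov}. Distribution-free gradient descent with limited precision is constrained by random-feature complexity \cite{karchmer}, and simple network classes can have exponential sign-rank \cite{bun}. These results leave open whether a larger predictor, a different feedback direction or a better gain could restore global convergence.

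This paper studies all of these design choices at once. An error-feedback law may use any finite-dimensional predictor and any finite collection of feedback signals, filters and gains. Its one structural property is that reversing the error reverses the feedback signal. The question is whether some law of this kind learns every network of a given architecture from every exciting stream.

The answer depends on the algebraic nature of the activation. For $\tanh$, logistic, softplus, GELU, SiLU and ReLU networks, no such law exists under mild regularity assumptions. In the analytic cases, the stream that defeats a law follows a fixed curve that is dense in the input domain, and only its speed along the curve is adjusted. For rational activations a law does exist, although its order must grow combinatorially with the architecture. Both the impossibility and the order bound come from the surface on which the prediction error vanishes. To exclude stagnation, some combination of the feedback signals must vanish on that surface, and finitely many signals cannot do so for a transcendental family of surfaces.

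Section~\ref{sec:principle} defines the networks, streams and laws. Section~\ref{sec:stability} first derives the obstruction and its consequences for backpropagation. It then constructs the stable law for rational activations, bounds the necessary order, and combines these results into a characterization.

\section{Principle of Error-Feedback Learning}\label{sec:principle}

\subsection{Network model and excitation foundations}

An architecture consists of an input dimension $d$ and hidden widths $n_1,\dots,n_L$. With activation $\sigma:\R\to\R$, its networks are
\begin{equation}
 y^{[0]}=x,\qquad y^{[i]}=\sigma\big(W^{[i]}y^{[i-1]}+b^{[i]}\big),\qquad
 f_W(x)=W^{[L+1]}y^{[L]}+b^{[L+1]}\in\R .
\end{equation}
The vector $W$ collects all weights and biases. A \emph{target} is one of these networks, and ``almost every target'' refers to Lebesgue measure on $W$. A real analytic $\sigma$ is \emph{transcendental} if no nonzero polynomial $P$ satisfies $P(s,\sigma(s))\equiv0$. The $\tanh$, logistic, softplus, GELU and SiLU activations are transcendental.

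Inputs lie in a closed box $X\subset\R^d$ with nonempty interior $X^\circ$. A \emph{stream} is a measurable map $x:[0,\infty)\to X$, and the learner observes the exact label $y(t)=f(x(t))$. We call a stream \emph{fully exciting} if, for every nonempty open $O\subset X^\circ$, there are $T,\alpha>0$ such that the stream spends time at least $\alpha$ in $O$ during every interval of length $T$.

Full excitation implies the classical condition for every regressor at once. If $\varphi$ is continuous on $X$ with linearly independent components, then there are $T,\alpha>0$ with
\begin{equation}\label{eq:PE}
 \int_t^{t+T}\varphi(x(\tau))\varphi(x(\tau))^T\,d\tau\succeq\alpha I\qquad\text{for all }t\ge0 .
\end{equation}
Indeed, for each unit vector $u$ the function $|u\cdot\varphi|$ is bounded below on some open set, and by compactness finitely many such sets serve all $u$.

\subsection{General error-feedback learning law}

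The state $z=(\theta,w)$ ranges over an open subset of a Euclidean space. The estimate $\theta$, which lies in an open set $\Theta$, determines a predictor $h(\theta,x)$. The optional component $w$ holds gains and filter states. The predictor need not be a network and may be much larger than the target. The learning law is
\begin{equation}\label{eq:law}
 \dot z=a(z,x)+B(z)\,\Phi(\theta,x,e),\qquad e=y-h(\theta,x),\qquad
 \Phi(\theta,x,-e)=-\Phi(\theta,x,e).
\end{equation}
Here $\Phi$ takes values in $\R^N$, and $N$ is the \emph{order} of the law. The maps $a$ and $B$ are continuous and continuously differentiable in $z$. The law is \emph{analytic} if $h$ and $\Phi$ are real analytic on neighborhoods of $\Theta\times X$ and $\Theta\times X\times\R$. Its feedback is \emph{linear} if $\Phi=\varphi(\theta,x)e$.

With $\varphi=\nabla_\theta h$, Eqn~(\ref{eq:law}) includes damped backpropagation, momentum and least squares with forgetting:
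\begin{equation}\label{eq:examples}
 \dot\theta=-\kappa\theta+\Lambda\varphi e;\qquad
 \dot\theta=w,\quad \dot w=-\beta w+\varphi e;\qquad
 \dot\theta=M^{-1}\varphi e,\quad \dot M=-\beta M+\varphi\varphi^T .
\end{equation}
Here $\kappa\ge0$, $\beta>0$ and $\Lambda,M\succ0$. Other choices give mirror descent, fixed random feedback directions, and gradients of symmetric non-quadratic losses.

Stability presupposes that the learner can keep an estimate when it makes no error. We call $\theta_0$ a \emph{resting value} if, for every probability measure $\mu$ on $X$ with full support, the zero-error system
\begin{equation}\label{eq:rest}
 \dot z=\int a(z,x)\,d\mu(x)
\end{equation}
has a solution on $[0,\infty)$ with $\theta(t)\equiv\theta_0$. In Eqn~(\ref{eq:examples}) every $\theta_0$ is a resting value, except that positive damping leaves only $\theta_0=0$. An \emph{error-feedback law} is a law of the form (\ref{eq:law}) that has at least one resting value.

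Such a law is \emph{globally convergent} for an architecture if, for every target, every fully exciting stream and every initial state, the solution exists for all time and $e(t)\to0$. This is a weak requirement. It asks for no rate and for no convergence of parameters.

\section{Stability Analysis of Error-Feedback Learning}\label{sec:stability}

\subsection{End-to-end obstruction to global convergence}

\subsubsection*{Root of the obstruction}

Fix $\theta_0$ and write $g=h(\theta_0,\cdot)$ and $r=f-g$. The corrections requested at different inputs can cancel even when $r\not\equiv0$. Four properties show when they do and how a stream exploits the cancellation.

Write $X=\prod_i[c_i-l_i,c_i+l_i]$, and let $\gamma_i(s)=c_i+l_i\sin\omega_is$ with rationally independent frequencies. By Weyl's theorem, averages of a continuous function along $\gamma$ converge, uniformly in the starting phase, to its integral against a probability measure $\nu$ with full support in $X$. A \emph{density} is a positive continuous function $p$ with $\int p\,d\nu=1$. The stream with \emph{pace} $(p,\varepsilon)$ is
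\begin{equation}\label{eq:pace}
 x(t)=\gamma(s(t)),\qquad \dot s=\frac{1}{\varepsilon\,p(\gamma(s))}.
\end{equation}
For every continuous $\chi$,
\begin{equation}\label{eq:change}
 \int_{t_1}^{t_2}\chi(x(t))\,dt=\varepsilon\int_{s(t_1)}^{s(t_2)}(\chi p)(\gamma(s))\,ds .
\end{equation}
If $\chi\ge0$ and $(t_2-t_1)/(\varepsilon\max p)$ exceeds a constant depending only on $\chi$, this integral is at least
$\frac{\min p}{2\max p}(t_2-t_1)\int\chi\,d\nu$.
Hence the stream is fully exciting. So is a stream with pace $(p_j,\varepsilon_j)$ on $[j,j+1]$, provided $\varepsilon_j\to0$ and the $p_j$ have common positive upper and lower bounds.

\prop{P1: Averaging.} \emph{Let $G(z,x)$ be continuous and continuously differentiable in $z$. Suppose the solutions of $\dot z=\int G(z,x)p\,d\nu$ from a compact set of states exist on $[0,T]$. As $\varepsilon\to0$, the solutions of $\dot z=G(z,x(t))$ under pace $(p,\varepsilon)$ converge to them, uniformly in time, initial state and starting phase. The same holds in reversed time, and after adding a perturbation that tends to zero uniformly.}

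This is finite-horizon averaging \cite{sanders}. Eqn~(\ref{eq:change}) with $\chi=1$ gives $\varepsilon(s(t_2)-s(t_1))\to t_2-t_1$. The left side of Eqn~(\ref{eq:change}) therefore tends to $(t_2-t_1)\int\chi p\,d\nu$, uniformly in the phase. Freezing an averaged solution $\bar z$ on short intervals shows that the integral of $G(\bar z(t),x(t))-\dot{\bar z}(t)$ over $[0,t]$ tends to zero uniformly. Gronwall's inequality gives all the assertions. \qed

\prop{P2: Balancing alternative.} \emph{Let $F:X\to\R^N$ be continuous. Exactly one of the following holds. Either some $u$ satisfies $u\cdot F\ge0$ and $u\cdot F\not\equiv0$, or $\int Fp\,d\nu=0$ for some density $p$. In the second case $p$ may be taken proportional to $\exp(u\cdot F)$.}

This is a form of the Gordan--Stiemke alternative. The two cases clearly exclude each other. Suppose the first fails, and let $S$ be the span of $F(X)$. For every nonzero $u\in S$, the function $u\cdot F$ is positive somewhere. The convex function $u\mapsto\int\exp(u\cdot F)\,d\nu$ thus tends to infinity along every ray in $S$ and attains a minimum on $S$. Its gradient $\int F\exp(u\cdot F)\,d\nu$ vanishes there. \qed

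\medskip
We call the target \emph{balanced at $\theta_0$} if $r\not\equiv0$ and some density satisfies
\begin{equation}\label{eq:balance}
 \int\Phi(\theta_0,x,r(x))\,p(x)\,d\nu(x)=0 .
\end{equation}
A \emph{crossing point} of $r$ is a point of $X^\circ$ in every neighborhood of which $r$ takes both signs.

\prop{P3: Reduction to the zero-error surface.} \emph{Let $\Psi:X\times\R\to\R^N$ be analytic and odd in its last argument. There is a space $V$ of analytic functions on $X$, with $\dim V\le N$, that has the following property. If $r$ is continuous and no nonzero $v\in V$ vanishes at all crossing points of $r$, then $\int\Psi(x,r(x))p\,d\nu=0$ for some density $p$. This density is analytic when $r$ is.}

Expand $\Psi=\sum_j\psi_j(x)e^j$ near $e=0$, where only odd $j$ occur. Put
\[
 U_j=\{u:\ u\cdot\psi_i\equiv0\text{ for all }i<j\},\qquad V=\sum_j\{u\cdot\psi_j:\ u\in U_j\}.
\]
The $j$th summand has dimension $\dim U_j-\dim U_{j+1}$, so $\dim V\le N$. Suppose $u\cdot\Psi(x,r(x))$ is nonnegative and not identically zero. By analyticity there is a least $j$ with $v=u\cdot\psi_j\not\equiv0$, and $v\in V$. Near a crossing point,
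\[
 u\cdot\Psi(x,r(x))=r(x)^j\big(v(x)+O(r(x)^2)\big).
\]
Since $j$ is odd, $v$ vanishes at every crossing point, contrary to the hypothesis. Now apply \textbf{P2}. \qed

\prop{P4: Trapping.} \emph{Suppose the target is balanced at a resting value $\theta_0$. For every $\delta>0$, there are a fully exciting stream and a solution of Eqn~(\ref{eq:law}) with $\sup_t|\theta(t)-\theta_0|\le\delta$ and $\theta(t)\to\theta_0$.}

The argument follows the infinite-time relaxation theorem of \cite{ingalls}. Take $p$ from Eqn~(\ref{eq:balance}). Let $\bar z$ solve Eqn~(\ref{eq:rest}) for $\mu=p\nu$, with estimate constantly $\theta_0$. By Eqn~(\ref{eq:balance}), $\bar z$ also solves the average of Eqn~(\ref{eq:law}).

Put $\delta_0=\delta$. Choose $\delta_{j+1}\le\delta_j/2$ so small that every averaged solution ending within $\delta_{j+1}$ of $\bar z(j+1)$ exists on $[j,j+1]$ and stays within $\delta_j/2$ of $\bar z$ there. By \textbf{P1} in reversed time, there is $\varepsilon_j\le1/(j+1)$ such that, under pace $(p,\varepsilon_j)$, the true solutions with these terminal values stay within $\delta_j$ of $\bar z$. Use this pace on $[j,j+1]$.

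Let $A_j$ be the image of the closed $\delta_j$-ball about $\bar z(j)$ under the true flow from time $j$ back to time $0$. For $j\ge1$ these sets are nonempty, compact and nested. A point of their intersection starts a solution with $|z-\bar z|\le\delta_j$ on every $[j,j+1]$. \qed

\medskip
A trapped learner keeps making errors. If $r\not\equiv0$, then $|f-h(\theta,\cdot)|$ has a positive lower bound on some open set, uniformly for $\theta$ near $\theta_0$. Whenever $\theta(t)$ eventually stays that close to $\theta_0$, full excitation gives
\begin{equation}\label{eq:persist}
 \liminf_{t\to\infty}\frac1t\int_0^te(\tau)^2\,d\tau>0 .
\end{equation}

\subsubsection*{Geometry of the zero-error surface}

It remains to verify the hypothesis of \textbf{P3}. Assume $d\ge2$ and $n_1\ge2$. The idea is to magnify a small neighborhood of one input. Under magnification any finite-dimensional space of analytic functions becomes a space of polynomials, while a network with correspondingly large weights remains transcendental.

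\prop{P5: A test family of networks.} \emph{Let $\sigma$ be continuous, with $\sigma'(b)\ne0$ at some point $b$. There are networks $q_k$ of the architecture with $q_k(\xi)\to\sigma(\xi_1)-\xi_2$ locally uniformly on $\R^d$. If $\sigma$ is smooth, all derivatives converge as well.}

The single neuron $\iota_k(s)=k(\sigma(b+s/k)-\sigma(b))/\sigma'(b)$ converges to $s$ in this sense. Take $q_k=\iota_k\circ\dots\circ\iota_k(\sigma(\xi_1)-\iota_k(\xi_2))$ with $L-1$ outer copies, and give all unused neurons zero outgoing weights. \qed

\prop{P6: Polynomial limits.} \emph{Let $V$ be a finite-dimensional space of smooth functions near $x_0$, in which only the zero element has all its derivatives zero at $x_0$. For any nonzero $v_k\in V$, suitable positive multiples of $v_k(x_0+\xi/k)$ have a subsequence that converges locally uniformly, with all derivatives, to a nonzero polynomial.}

Such limits appear in the least interpolation spaces of \cite{deboor}. Choose $m$ such that the Taylor polynomial of degree $m$ at $x_0$ determines the elements of $V$, and normalize $\|v_k\|=1$. The degree-$m$ Taylor polynomial of $\xi\mapsto v_k(x_0+\xi/k)$ has norm at least $ck^{-m}$. The remainder and each of its derivatives are $O(k^{-m-1})$ on compact sets. Divide by the norm of the Taylor polynomial and extract a convergent subsequence. \qed

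\prop{P7: Generic uniqueness sets.} \emph{Let $\sigma$ be analytic and transcendental. Let $g$ be analytic on $X$, and let $V$ be a finite-dimensional space of analytic functions on $X$. For almost every $W$, if $f_W-g$ changes sign on $X$, then no nonzero $v\in V$ vanishes at all its crossing points.}

We may assume $V\ne\{0\}$. Separate the output bias by writing $W=(\eta,-c)$ and $f_W-g=E(\eta,x)-c$. The vector fields in $x$
\[
 T_{ij}=(\partial_jE)\,\partial_i-(\partial_iE)\,\partial_j
\]
are tangent to the level sets of $E(\eta,\cdot)$, and they span the tangent space wherever $\nabla_xE\ne0$. Let $T_I$ run over all finite products of these fields, including the empty product. Define
\[
 Z=\{(\eta,x):\ x\in X^\circ,\text{ and some nonzero }v\in V\text{ has }T_Iv(\eta,x)=0\text{ for all }I\}.
\]
This set is relatively closed, because the unit sphere of $V$ is compact.

\emph{Step 1: some point lies outside $Z$.} Fix $x_0\in X^\circ$. Let $\eta_k$ be the weights of $x\mapsto q_k(k(x-x_0))$, without the output bias. Suppose $(\eta_k,x_0)\in Z$ for all $k$, with witnesses $v_k$. In the coordinates $\xi=k(x-x_0)$, the function $E$ equals $q_k(\xi)-g(x_0+\xi/k)$ up to a constant. Its derivatives of positive order converge to those of $E_\infty=\sigma(\xi_1)-\xi_2$. Each $T_{ij}$ equals $k^2$ times the corresponding field formed in the $\xi$ coordinates.

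By \textbf{P6}, there is a nonzero polynomial $P$ with $T_I^\infty P(0)=0$ for all $I$, where the fields $T^\infty_{ij}$ are formed from $E_\infty$. Thus $P$ vanishes to infinite order at $0$ along the connected analytic hypersurface $\xi_2=\sigma(\xi_1)-\sigma(0)$, and hence on all of it. Fix $\xi_3,\dots,\xi_d$ so that $P$ remains nonzero. This gives a polynomial relation between $s$ and $\sigma(s)$, a contradiction.

\emph{Step 2: $Z$ is null.} Let $v^1,\dots,v^m$ be a basis of $V$. At a point outside $Z$, there are $I_1,\dots,I_m$ with $\det(T_{I_i}v^j)\ne0$. This determinant is analytic in $(\eta,x)$ on a connected domain and vanishes on $Z$. Therefore $Z$ has measure zero.

\emph{Step 3: the exceptional targets are null.} Let
\[
 \mathcal B=\{(\eta,E(\eta,x)):\ x\in X^\circ,\text{ and }(\eta,x)\in Z\text{ or }\nabla_xE(\eta,x)=0\}.
\]
This set is a countable union of compact sets, so it is measurable. Fix $\eta$ whose slice $Z_\eta$ is null. The critical values of $E(\eta,\cdot)$ form a null set by Sard's theorem. Suppose a regular value $c$ is attained at a point $x\in Z_\eta$. By analyticity, the witness $v$ vanishes on a neighborhood of $x$ in the level set, and that neighborhood then lies in $Z_\eta$. Hence $\mathcal H^{d-1}(Z_\eta\cap\{E=c\})>0$. The coarea formula gives
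\[
 \int_\R\mathcal H^{d-1}(Z_\eta\cap\{E=c\})\,dc=\int_{Z_\eta}|\nabla_xE|\,dx=0,
\]
so such values $c$ also form a null set. By Fubini's theorem, $\mathcal B$ is null.

Finally, let $(\eta,c)\notin\mathcal B$, and suppose $E-c$ changes sign. It has a zero $x\in X^\circ$. All its zeros in $X^\circ$ are regular, so all are crossing points. If $v\in V$ vanishes at all of them, then $T_Iv(\eta,x)=0$ for every $I$. Since $(\eta,x)\notin Z$, we get $v=0$. \qed

\subsubsection*{Overall impossibility of global convergence}

Let the law be analytic and $\sigma$ transcendental. Apply \textbf{P3} to $\Psi=\Phi(\theta_0,\cdot,\cdot)$, and then apply \textbf{P7}. For each $\theta_0$, almost every target with a sign-changing residual is balanced at $\theta_0$. If $\theta_0$ is a resting value, \textbf{P4} traps the learner there. Targets with a sign-changing residual form a nonempty open set: choose a network with $f-g$ nonconstant and shift its output bias.

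\prop{Almost every initial estimate.} When $a\equiv0$, the trapping initial state can be prescribed. By \textbf{P2}, the set of pairs $(\theta,W)$ with a sign-changing but unbalanced residual is Borel. Indeed, failure to balance is the existence of a solution $u$ to the closed conditions $u\cdot F\ge0$ and $\int u\cdot F\,d\nu=1$, where
\[
 F(\theta,x)=\Phi\big(\theta,x,f_W(x)-h(\theta,x)\big).
\]
By Fubini's theorem, almost every target is balanced at almost every $\theta_0$ at which its residual changes sign. Fix such a target. The Gram matrix $\int FF^Td\nu$ is analytic in $\theta$, so its rank is locally constant outside a null set.

Take a balanced $\theta_0$ outside this null set. Let $\pi$ be the orthogonal projection onto $S=\operatorname{span}F(\theta_0,X)$. For $\theta$ near $\theta_0$, the map $\pi$ is injective on $\operatorname{span}F(\theta,X)$. Consider the equation
\[
 \int\pi F(\theta,x)\exp(u\cdot F(\theta,x))\,d\nu=0,\qquad u\in S .
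\]
At $\theta_0$ it has a solution by \textbf{P2}, and its Jacobian in $u$ is positive definite on $S$. The implicit function theorem gives densities $p_\theta$, continuous in $\theta$ on a closed ball $|\theta-\theta_0|\le\delta$, with $\int F(\theta,x)p_\theta\,d\nu=0$. We may take $\delta$ as small as we wish.

Start from any state with estimate $\theta_0$, and use pace $(p_{\theta(j)},\varepsilon_j)$ on $[j,j+1]$. The state $z(j)$ is an equilibrium of the averaged system. By \textbf{P1}, we can choose $\varepsilon_j\le1/(j+1)$ so that $z$ moves by less than $2^{-j-1}\delta$ on this interval. The resulting stream is fully exciting, and the total displacement is at most $\delta$. Together with Eqn~(\ref{eq:persist}), this proves the following theorem.

\begin{theorem*}[\textbf{Impossibility of Global Convergence}]
Let $\sigma$ be analytic and transcendental, and let the architecture have $d\ge2$ and $n_1\ge2$. No analytic error-feedback law, of any finite order, is globally convergent. More precisely, every such law has the following properties.
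\begin{itemize}
\item[\textup{(a)}] Let $\theta_0$ be a resting value. For almost every target $f$ such that $f-h(\theta_0,\cdot)$ changes sign on $X$, there are a fully exciting stream and a solution with $\theta(t)\to\theta_0$.
\item[\textup{(b)}] Let $a\equiv0$. For almost every target $f$ and almost every $\theta_0$ such that $f-h(\theta_0,\cdot)$ changes sign on $X$, the following holds. For every initial state with estimate $\theta_0$ and every small $\delta>0$, there is a fully exciting stream with $\sup_t|z(t)-z(0)|\le\delta$.
\end{itemize}
In both cases the mean squared error persists, as in Eqn~(\ref{eq:persist}).
\end{theorem*}

\subsubsection*{Stable false equilibria}

The streams just constructed move ever faster. The classical linear theory allows this, but it is natural to ask for a failure under one slowly chosen, regular stream that affects an open set of initial states. Local stability of the law produces such a failure.

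Let the feedback be linear. We call $\theta_0$ \emph{locally stable} if, for every density $p$, the averaged law with labels $g=h(\theta_0,\cdot)$ has an equilibrium $z_0=(\theta_0,w_0)$ with Hurwitz Jacobian. We call $\theta_0$ \emph{regular} if the components of $\nabla_\theta h(\theta_0,\cdot)$ are linearly independent on $X$. Regularity is necessary for the Jacobian at $\theta_0$ to be persistently exciting. It holds for irreducible shallow sigmoidal networks \cite{fukumizu}, and the deep $\tanh$ case is treated in \cite{grohs}.

A regular $\theta_0$ is locally stable for all three laws in Eqn~(\ref{eq:examples}), with $\kappa=0$. To see this, put $\Gamma=\int\varphi\varphi^Tp\,d\nu\succ0$. The linearizations are, respectively, $-\Lambda\Gamma$, a damped oscillator with stiffness $\Gamma$, and a block triangular matrix with diagonal blocks $-\beta I$.

The averaged vector fields for the labels $f$ and $g$ differ by
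\begin{equation}\label{eq:difference}
 B(z)\int\varphi(\theta,x)\,r(x)\,p(x)\,d\nu(x).
\end{equation}
Let $\psi(x)$ list the entries of $\varphi(\theta_0,x)$ and of $\partial_\theta\varphi(\theta_0,x)$. Apply \textbf{P3} and \textbf{P7} to $\Psi=\psi(x)e$. For almost every target with a sign-changing residual, they give an analytic density with
\begin{equation}\label{eq:jet}
 \int\psi\,r\,p\,d\nu=0 .
\end{equation}
Then Eqn~(\ref{eq:difference}) and its first derivatives vanish at $z_0$. To first order, the averaged learner cannot distinguish the true target from its own prediction. In particular, $z_0$ is a Hurwitz equilibrium for the labels $f$ as well.

Choose $\delta_0,T,C$ such that averaged solutions starting within $\delta_0$ of $z_0$ halve their distance to $z_0$ in time $T$, and meanwhile enlarge it by at most a factor $C$. Given $\delta'\le\delta_0/2$, \textbf{P1} makes the true and averaged solutions differ by at most $\delta'$ over each interval of length $T$, once $\varepsilon$ is small. The distances $d_j=|z(jT)-z_0|$ therefore satisfy $d_{j+1}\le d_j/2+\delta'\le\delta_0$. Hence $d_j\le2^{-j}d_0+2\delta'$, and between these times the distance is at most $Cd_j+\delta'$. This proves the next theorem.

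\begin{theorem*}[\textbf{Stable False Convergence}]
Let $\sigma$ and the architecture be as above. Consider an analytic law with linear feedback and a locally stable value $\theta_0$. For almost every target $f$ such that $f-h(\theta_0,\cdot)$ changes sign on $X$, there are an analytic density $p$, a state $z_0=(\theta_0,w_0)$ and constants $\delta_0,C,c>0$ with the following property. For every $\delta>0$ and all sufficiently small $\varepsilon$, under the stream with pace $(p,\varepsilon)$,
\[
 |z(0)-z_0|\le\delta_0\quad\Longrightarrow\quad
 |z(t)-z_0|\le Ce^{-ct}|z(0)-z_0|+\delta\quad\text{for all }t\ge0 .
\]
This stream is fully exciting and analytic, with bounded derivatives of every order. The estimate survives sufficiently small perturbations of the law, including damping.
\end{theorem*}

\noindent\textbf{Consequences for backpropagation.} For $\varphi=\nabla_\theta h$, Eqn~(\ref{eq:jet}) says that the loss $\frac12\int(f-h)^2p\,d\nu$ has zero gradient and Hessian $\Gamma$ at $\theta_0$. Thus every regular parameter of every analytic student, however large, is a strict local minimum with positive loss for some input distribution. This holds for almost every target with a sign-changing residual.

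The theorem also contradicts the global convergence claim of \cite{shen}, when sign-definiteness is read entrywise. Take the logistic activation, $X=[1,2]^2$, and one hidden layer of width at least two for both target and predictor. On the region of positive weights, every entry of $\nabla_\theta h$ is positive. Choose a regular $\theta_0$ in that region. The theorem supplies targets with positive weights and persistently exciting streams under which the lightly damped law stays near $\theta_0$ forever. The Lyapunov argument of \cite{shen} uses a first-order relation between the error and the parameter deviation, which is valid only locally.

\subsubsection*{Nonsmooth activations and smooth laws}

Analyticity gave the conclusion for almost every target. Impossibility itself needs less. Let $\sigma$ be continuous, with a nonzero derivative at some point, and assume the following.
\begin{itemize}
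\item[\textbf{C.}] No nonzero polynomial $P$ satisfies $P(s,y)\,(\sigma(s)-y)\ge0$ on $\R^2$.
\end{itemize}
Such a polynomial would vanish on the graph of $\sigma$. So \textbf{C} holds whenever $\sigma$ has a transcendental analytic piece, as ELU does. It also holds for $\sigma(s)=\max(s,\alpha s)$ with $0\le\alpha<1$, by an argument in the spirit of \cite{minsky}. Write $P=(y-\alpha s)^mP_1$, where $P_1$ does not vanish identically on the line $y=\alpha s$. The required sign change across this line for $s<0$ forces $m$ to be odd. The absence of a sign change for $s>0$ forces $m$ to be even.

Consider linear feedback, with $h$ and $\varphi$ smooth for $\theta$ near $\theta_0$ and $x$ in some open set $O\subset X$. Backpropagation through a ReLU predictor has this property near any point where no preactivation vanishes. Let $\psi$ be as in Eqn~(\ref{eq:jet}).

Choose $x_0\in O$ to maximize the dimension of $S(x)=\operatorname{span}\{\partial^\alpha\psi(x):\alpha\in\mathbb N^d\}$. Derivatives that form a basis of $S(x_0)$ remain a basis of $S(x)$ on a box $X_0\subset O$ centered at $x_0$. Their own derivatives are linear combinations of them, with smooth coefficients. If $u\perp S(x_0)$, the inner products of $u$ with this basis solve a linear differential equation along each segment from $x_0$, with zero initial value. Hence $u\cdot\psi\equiv0$ on $X_0$. The span $V$ of the components of $\psi$ on $X_0$ therefore satisfies the hypothesis of \textbf{P6}.

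Take the targets $f_k(x)=q_k(k(x-x_0))+g(x_0)$. Suppose that, for infinitely many $k$, some nonzero $v_k\in V$ satisfies $v_k(f_k-g)\ge0$ on $X_0$. Then \textbf{P5} and \textbf{P6} give a nonzero polynomial with $P(\xi)(\sigma(\xi_1)-\xi_2)\ge0$ on $\R^d$. Fixing $\xi_3,\dots,\xi_d$ so that $P$ remains nonzero contradicts \textbf{C}.

Thus, for large $k$, we have $f_k-g\not\equiv0$, and $v(f_k-g)$ is negative somewhere on $X_0$ for every unit $v\in V$. By compactness, both statements hold for all nearby weights. For these targets \textbf{P2} gives Eqn~(\ref{eq:jet}) on $X_0$, and in particular Eqn~(\ref{eq:balance}). The trapping and contraction arguments above used nothing further about the target, which proves the following.

\begin{theorem*}[\textbf{Impossibility for ReLU-Type Activations}]
Let $d\ge2$ and $n_1\ge2$. Let $\sigma$ be continuous, have a nonzero derivative at some point, and satisfy \textbf{C}. Consider linear feedback with $h$ and $\varphi$ smooth near $(\theta_0,x_1)$ for some $x_1\in X^\circ$. There are a box $X_0\subset X$ and a nonempty open set of targets for which the following hold, with streams that are fully exciting in $X_0$. If $\theta_0$ is a resting value, some solution converges to $\theta_0$ and satisfies Eqn~(\ref{eq:persist}). If $\theta_0$ is locally stable on $X_0$, the estimate of the preceding theorem holds with a continuous density.
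\end{theorem*}

\subsection{End-to-end global stability for rational activations}

\subsubsection*{Construction of a convergent law}

Let $\sigma=\sigma_1/\sigma_2$ be a nonconstant rational function with $\sigma_2>0$ on $\R$. Put
\[
 m=\max(\deg\sigma_1,\deg\sigma_2),\qquad D=\prod_{i=1}^L(mn_i).
\]
Every target has the form $P^*/Q^*$, with polynomials of degree at most $D$ and $Q^*>0$. Indeed, suppose the outputs of one layer have a common positive denominator $Q$, with all degrees at most $D'$. A neuron of the next layer outputs $Q^m\sigma_1(A/Q)\big/Q^m\sigma_2(A/Q)$, where $\deg A\le D'$. These degrees are at most $mD'$, and a common denominator for $n_i$ neurons multiplies the bound by $n_i$.

The construction combines the classical clearing of denominators \cite{levy} with a Bregman Lyapunov function \cite{boffi}. Let $\theta=(P,Q)$ range over the open convex set $\Theta$ of pairs of polynomials of degree at most $D$ with $Q>0$ on $X$. Identify polynomials with their coefficient vectors, and let $\mathbf m(x)$ be the vector of monomials. Define
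\begin{equation}\label{eq:rational}
 h=\frac PQ,\qquad
 \mathcal R(\theta)=\frac12|\theta|^2+\int_XQ^{-d}\,dx,\qquad
 \dot\theta=[\nabla^2\mathcal R(\theta)]^{-1}
 \begin{pmatrix}\mathbf m(x)\\-h\,\mathbf m(x)\end{pmatrix}e .
\end{equation}
Since $\nabla^2\mathcal R\succeq I$, this is an analytic error-feedback law of order $2\binom{D+d}{d}$.

\prop{Energy dissipation.} For any representation $\theta^*=(P^*,Q^*)\in\Theta$ of the target, let
\[
 \mathcal L(\theta^*,\theta)=\mathcal R(\theta^*)-\mathcal R(\theta)-\nabla\mathcal R(\theta)\cdot(\theta^*-\theta).
\]
Because $P-hQ=0$ and $P^*=fQ^*$, along every stream we have
\begin{equation}\label{eq:dissipation}
 \dot{\mathcal L}=-(\theta^*-\theta)^T\nabla^2\mathcal R\,\dot\theta=-(P^*-hQ^*)\,e=-Q^*(x)\,e^2 .
\end{equation}
Explicitly,
\[
 \mathcal L=\frac12|\theta-\theta^*|^2+\int_X\Big((Q^*)^{-d}-(d+1)Q^{-d}+d\,Q^*Q^{-d-1}\Big)dx .
\]
The integrand is nonnegative and at least $cQ^{-d-1}-C$. A nonnegative polynomial with a zero $x_0\in X$ is $O(|x-x_0|)$, so its $(-d-1)$th power is not integrable on $X$. By Fatou's lemma, the sublevel sets of $\mathcal L(\theta^*,\cdot)$ are compact subsets of $\Theta$. Hence solutions exist for all time, $\theta^*$ is Lyapunov stable, and $\int_0^\infty e^2\,dt\le\mathcal L(\theta^*,\theta(0))/\min_XQ^*$.

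\prop{Exponential convergence.} Let the stream be fully exciting. The polynomial $H_\theta=P^*Q-PQ^*$ depends linearly on $\theta$ and equals $QQ^*(f-h)$. Its norm is comparable to the distance from $\theta$ to the subspace $\mathcal E=\{\theta:H_\theta=0\}$. The points of $\mathcal E\cap\Theta$ are exactly the representations of $f$.

Take $T$ from Eqn~(\ref{eq:PE}) for the monomials of degree at most $2D$, and put $J(t)=\int_t^{t+T}e^2$. The trajectory lies in a compact set, so $|\dot\theta|\le C|e|$. Thus $|\theta(\tau)-\theta(t)|^2\le CJ(t)$ for $\tau\in[t,t+T]$, and
\begin{equation}\label{eq:distance}
 \operatorname{dist}(\theta(t),\mathcal E)^2\le C\int_t^{t+T}H_{\theta(t)}(x(\tau))^2\,d\tau\le C'J(t)\longrightarrow0 .
\end{equation}
Let $\mathcal C\subset\Theta$ be a compact convex set containing $\theta^*$ and a uniform neighborhood of the trajectory. On $\mathcal C\times\mathcal C$, the energy $\mathcal L$ is comparable to the squared distance. Put
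\[
 \mathcal L_*(t)=\min_{\theta'\in\mathcal E\cap\mathcal C}\mathcal L(\theta',\theta(t)).
\]
For large $t$, the orthogonal projection of $\theta(t)$ onto $\mathcal E$ lies in $\mathcal C$. So $\mathcal L_*(t)$ is comparable to $\operatorname{dist}(\theta(t),\mathcal E)^2$. Apply Eqn~(\ref{eq:dissipation}) to the minimizer at time $t$, and then Eqn~(\ref{eq:distance}):
\[
 \mathcal L_*(t+T)\le\mathcal L_*(t)-cJ(t)\le(1-c')\mathcal L_*(t).
\]
Since $\mathcal L_*$ is nonincreasing, it decays exponentially. So do $H_{\theta(t)}$, $e(t)$ and $\dot\theta(t)$.

\begin{theorem*}[\textbf{Global Stability for Rational Networks}]
Let $\sigma$ be rational without real poles, and consider any architecture. Under the law (\ref{eq:rational}), every representation of the target is Lyapunov stable. For every initial state and every stream, the solution stays in a compact subset of $\Theta$, and $\int_0^\infty e^2\,dt<\infty$. For every fully exciting stream, $\theta(t)$ converges exponentially to a representation of the target, and $\sup_X|h(\theta(t),\cdot)-f|\to0$ exponentially.
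\end{theorem*}

\subsubsection*{Minimal order of a convergent law}

The law (\ref{eq:rational}) has many more parameters than the network. We now show that growth of this kind is unavoidable. Let $\sigma$ be analytic. Suppose a one-input network $\rho$ with widths $n_1,\dots,n_L$ takes nonzero values of alternating sign at $t_0<\dots<t_K$, where $K\ge1$.

Consider a globally convergent analytic law of order $N$. Take a resting value $\theta_0$ and the space $V$ that \textbf{P3} assigns to $\Phi(\theta_0,\cdot,\cdot)$. By \textbf{P4} and Eqn~(\ref{eq:persist}), no target is balanced at $\theta_0$. Hence, for every target with $f-g\not\equiv0$, some unit $v\in V$ vanishes at all crossing points of $f-g$.

\prop{Merging the crossings.} Write $x=(x',x_d)$ and
\[
 \ell_\lambda(x)=x_d-\lambda_0-\lambda_1x_1-\dots-\lambda_{d-1}x_{d-1}.
\]
Let $\lambda$ range over a small ball in $\R^d$, chosen so that each hyperplane $\{\ell_\lambda=0\}$ crosses $X$ without meeting its top or bottom face. Consider the target $f=M\rho(\ell_\lambda/\varepsilon)$, where $M\min_i|\rho(t_i)|>\max_X|g|$.

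For small $\varepsilon$, every vertical line through $X^\circ$ contains $K$ distinct crossing points of $f-g$ within $O(\varepsilon)$ of the hyperplane. Let $v_\varepsilon\in V$ be a unit element vanishing at them. By Rolle's theorem, for each $j<K$, the derivative $\partial_d^jv_\varepsilon$ has a zero on that line within $O(\varepsilon)$ of the hyperplane. Pass to a limit as $\varepsilon\to0$. For every $\lambda$, we obtain a nonzero element of $V$ that vanishes to order at least $K$ on $\{\ell_\lambda=0\}$.

\prop{Differentiating the family.} The elements with this vanishing property form the kernel of the quadratic form
\[
 v\longmapsto\sum_{j<K}\int\big(\partial_d^jv\big|_{\ell_\lambda=0}\big)^2\,dx',
\]
which depends smoothly on $\lambda$. On an open set where its rank is constant, choose a nonzero kernel element $v_\lambda$ smoothly in $\lambda$. Each $v_\lambda$ is analytic, so it has a finite order of vanishing along its hyperplane. Let $K'\ge K$ be the least such order, attained at $\lambda^*$. Taylor's formula gives $v_\lambda=\ell_\lambda^{K'}R(\lambda,x)$, where $R$ is smooth and $R(\lambda^*,\cdot)$ does not vanish identically on the hyperplane.

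For $\alpha=(\alpha_0,\dots,\alpha_{d-1})$ with $|\alpha|\le K'$, the derivative $\partial_\lambda^\alpha v_\lambda$ at $\lambda^*$ belongs to $V$. Writing $\ell=\ell_{\lambda^*}$, it equals
\[
 (-1)^{|\alpha|}\frac{K'!}{(K'-|\alpha|)!}\;x_1^{\alpha_1}\cdots x_{d-1}^{\alpha_{d-1}}\;\ell^{K'-|\alpha|}R(\lambda^*,x)+O\big(|\ell|^{K'-|\alpha|+1}\big).
\]
These functions are linearly independent. In a nontrivial vanishing combination, let $j$ be the largest $|\alpha|$ that occurs. Divide by $\ell^{K'-j}$ and let $\ell\to0$. The monomials with $|\alpha|=j$ are distinct, so a nonzero polynomial in $x'$ times $R(\lambda^*,\cdot)$ would vanish on the hyperplane. This is impossible, since $R(\lambda^*,\cdot)$ is nonzero on a relatively open part of it. Therefore
\[
 N\ge\dim V\ge\binom{K'+d}{d}\ge\binom{K+d}{d}.
\]

\prop{Effect of depth.} Alternations multiply under composition, as in \cite{telgarsky}. Suppose a scalar one-hidden-layer network of width $n_i$ takes values alternately at most $0$ and at least $1$ at $K_i+1$ points of $[0,1]$. On each of its $K_i$ sweeps, it passes through all the alternation points of the next such network. Composing these networks and subtracting $1/2$ gives $K=\prod_iK_i$.

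For a nonpolynomial $\sigma$, we may take $K_i=n_i-1$, because $n_i$ neurons can interpolate arbitrary values at $n_i$ distinct points \cite[Theorem~5.1]{pinkus}. For $\sigma(s)=1/(1+s^2)$, a sum of $n_i$ narrow separated bumps, suitably scaled and shifted, gives $K_i=2n_i$. In this case $K=D$.

\begin{theorem*}[\textbf{Minimal Order of Stable Learning}]
Let $\sigma$ be analytic. If a one-input network with widths $n_1,\dots,n_L$ has $K\ge1$ sign changes, then every globally convergent analytic error-feedback law for the $d$-input architecture has order at least $\binom{K+d}{d}$. For nonpolynomial $\sigma$ and widths at least two, one may take $K=\prod_i(n_i-1)$. For $\sigma(s)=1/(1+s^2)$, the least possible order $N_{\min}$ satisfies
\[
 \binom{D+d}{d}\le N_{\min}\le2\binom{D+d}{d},\qquad D=2^Ln_1\cdots n_L .
\]
\end{theorem*}

\subsubsection*{Overall characterization}

Suppose a meromorphic function $\sigma$ on $\mathbb C$ satisfies a polynomial relation $\sum_{j\le k}A_j(s)\sigma(s)^j=0$ with $A_k\ne0$. Then $A_k\sigma$ satisfies a monic equation with polynomial coefficients. It therefore has no poles and grows polynomially, so it is a polynomial by Liouville's theorem. A meromorphic activation is thus either rational or transcendental, and the preceding theorems cover both cases.

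\begin{theorem*}[\textbf{Characterization of Globally Stable Online Learning}]
Let the nonconstant activation $\sigma:\R\to\R$ extend meromorphically to $\mathbb C$. Fix any architecture with $d\ge2$ and $n_1\ge2$. A globally convergent analytic error-feedback law of finite order exists if and only if $\sigma$ is rational.
\end{theorem*}

\section{Conclusion}

This paper asked whether error feedback can give multilayer networks the global guarantee that it gives linear models. Four results answer the question. First, for transcendental analytic activations, every analytic law of finite order can be halted by a fully exciting stream, for almost every target with a sign-changing residual. A corresponding obstruction holds for ReLU-type activations. Second, for locally stable linear feedback, a single regular stream makes the wrong model attracting. Third, rational activations admit a globally exponentially convergent law at every depth, and they are the only meromorphic activations that admit a globally convergent one. Fourth, the order of any convergent law is at least $\binom{K+d}{d}$, which is sharp within a factor of two for the activation $1/(1+s^2)$.

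The scope of these results indicates where a stable design must look. The trapping stream depends on the law and the target. Its excitation level and its persistent error are positive, but they have no uniform lower bound. Laws tuned to a known excitation level and a bounded set of targets are therefore not excluded. Neither are laws that store past samples, or laws that use the size of the error to drive a search \cite{tyukin08}, since these fall outside Eqn~(\ref{eq:law}). We have treated a scalar output. The characterization also remains open for irrational algebraic activations that violate condition \textbf{C}, such as the inverse of $s\mapsto s+s^3$.

\begin{thebibliography}{99}\small

\bibitem{anderson} B.~D.~O. Anderson. Exponential stability of linear equations arising in adaptive identification. \emph{IEEE Trans. Automat. Control} 22, 83--88 (1977).

\bibitem{ioannou} P.~A. Ioannou and J.~Sun. \emph{Robust Adaptive Control}. Prentice Hall (1996).

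\bibitem{annaswamy} A.~M. Annaswamy, F.~P. Skantze and A.-P. Loh. Adaptive control of continuous time systems with convex/concave parametrization. \emph{Automatica} 34, 33--49 (1998).

\bibitem{tyukin07} I.~Y. Tyukin, D.~V. Prokhorov and C.~van Leeuwen. Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization. \emph{IEEE Trans. Automat. Control} 52, 1543--1559 (2007).

\bibitem{boffi} N.~M. Boffi and J.-J.~E. Slotine. Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction. \emph{Neural Comput.} 33, 590--673 (2021).

\bibitem{ortega} R.~Ortega, V.~Gromov, E.~Nu\~no, A.~Pyrkin and J.~G. Romero. Parameter estimation of nonlinearly parameterized regressions without overparameterization: application to adaptive control. \emph{Automatica} 127, 109544 (2021).

\bibitem{liu} Y.~Liu, X.~Zheng, Z.~Liu and L.~Guo. Gradient-based adaptive prediction and control for nonlinear dynamical systems. arXiv:2602.11899 (2026).

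\bibitem{kojic} A.~Koji\'c and A.~M. Annaswamy. Global parameter identification in systems with a sigmoidal activation function. \emph{Proc. American Control Conference} (2000).

\bibitem{patil} O.~S. Patil. Neural ODEs meet concurrent learning: stable online learning with Lyapunov guarantees. arXiv:2609.32289 (2026).

\bibitem{shen} S.~Shen, J.~Zhang, C.~Hou, P.~Shi, Y.~Han, B.~Gao, X.~Na, Z.~Lin and P.~Du. End-to-end stability of online active learning in large-scale neural systems. arXiv:2611.02488 (2026).

\bibitem{safran} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{Proc. ICML} (2018).

\bibitem{zimmermann} J.~P. Zimmermann, A.~Balakin, M.~Grillo and G.~Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728 (2026).

\bibitem{shumailov} I.~Shumailov et al. Manipulating SGD with data ordering attacks. \emph{Proc. NeurIPS} (2021).

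\bibitem{karchmer} A.~Karchmer and E.~Malach. The power of random features and the limits of distribution-free gradient descent. \emph{Proc. ICML} (2025).

\bibitem{bun} M.~Bun and M.~Juvekar. $\mathrm{UPP}^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634 (2026).

\bibitem{sanders} J.~A. Sanders, F.~Verhulst and J.~Murdock. \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd edn. Springer (2007).

\bibitem{ingalls} B.~Ingalls, E.~D. Sontag and Y.~Wang. An infinite-time relaxation theorem for differential inclusions. \emph{Proc. Amer. Math. Soc.} 131, 487--499 (2003).

\bibitem{deboor} C.~de Boor and A.~Ron. On multivariate polynomial interpolation. \emph{Constr. Approx.} 6, 287--302 (1990).

\bibitem{fukumizu} K.~Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks} 9, 871--879 (1996).

\bibitem{grohs} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of $\tanh$ networks. arXiv:2611.25867 (2026).

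\bibitem{minsky} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press (1969).

\bibitem{levy} E.~C. Levy. Complex-curve fitting. \emph{IRE Trans. Automat. Control} 4, 37--43 (1959).

\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{Proc. COLT} (2016).

\bibitem{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.} 8, 143--195 (1999).

\bibitem{tyukin08} I.~Tyukin, E.~Steur, H.~Nijmeijer and C.~van Leeuwen. Nonuniform small-gain theorems for systems with unstable invariant sets. \emph{SIAM J. Control Optim.} 47, 849--882 (2008).

\end{thebibliography}

\end{document}
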